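\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Influence and Dimension: A Kahn--Kalai--Linial Theorem\\ for LP-Type Problems and MaxCon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feasible subsets of a robust fitting problem define a Monotone Boolean Function. Suter et al.\ asked whether these functions obey stronger theorems than monotone functions in general, and which functions occur. We show that, in the basic theorems on influence, the number $N$ of data points can be replaced by the number $p$ of model parameters.

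For arbitrary data and quasiconvex residuals, at any sampling rate where feasibility has probability bounded away from $0$ and $1$, the normalised total influence is $O(\sqrt p)$ and some point has influence $\Omega(p^{-3/2})$. For linear regression, outside a small set of tolerances, some point has influence $\Omega(1/(p\log p))$. The first bound is optimal, and the last is optimal up to the logarithm.

Under uniform sampling, the functions that occur are the monotone functions with shallow decision trees, up to small error and a polynomial change of parameters. Exact realisation is much more restrictive: some ideal multi-structure functions of combinatorial dimension $3$ require $\Omega(N^{1/4})$ parameters.
\end{abstract}

\tableofcontents

\section{Introduction}

Maximum Consensus (MaxCon) asks for the largest subset of $N$ data points that one model fits within a tolerance $\epsilon$. Suter, Tennakoon, Zhang, Chin and Bab-Hadiashar \cite{suter} study it through the Monotone Boolean Function $f$ that equals $1$ on infeasible subsets. They compute the influences of $f$ for idealised data, and they search for the MaxCon solution by deleting influential points. This approach is developed further in \cite{tennakoon,zhang}.

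Two questions about the functions themselves are left open in \cite{suter}. The first is whether the general theorems on Monotone Boolean Functions have stronger forms, of use to algorithms, for the functions that come from LP-type problems. The second is which abstract functions can be realised by data. This paper addresses both.

The general theorems say little when $N$ is large. For a balanced function under uniform sampling, the theorem of Kahn, Kalai and Linial \cite{kkl} guarantees only an influence of order $(\log N)/N$. The feature singled out in \cite{suter} is that a model with $p$ parameters has minimal infeasible sets of size at most $p+1$. That feature alone still allows every influence to be $2^{-p}$, and at low sampling rates it gives no lower bound in terms of $p$ at all (Example \ref{ex:blocks}). So nothing in the general theory ensures that there is an influence large enough to estimate.

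We prove that there always is one. The table gives orders of magnitude for uniform sampling and variance bounded below. Our theorems cover all sampling rates and make no assumption on the data.

\begin{center}
\begin{tabular}{lcc}
\toprule
Class & Total influence at most & Largest influence at least\\
\midrule
All monotone functions \cite{kkl,odonnell} & $\sqrt N$ & $(\log N)/N$\\
Minimal infeasible sets of size $p+1$ \cite{odonnell} & $p$ & $2^{-O(p)}$\\
Quasiconvex fitting (Theorems \ref{thm:total}, \ref{thm:general}) & $\sqrt p$ & $p^{-3/2}$\\
Regression, most tolerances (Theorem \ref{thm:main}) & $\sqrt p$ & $1/(p\log p)$\\
\bottomrule
\end{tabular}
\end{center}

There are regression problems with total influence of order $\sqrt p$, and others in which every influence is $O(1/p)$.

The closest earlier result is that of O'Donnell, Saks, Schramm and Servedio \cite{osss}: a balanced decision tree of depth $D$ has a variable of influence $\Omega(1/D)$. Blanc, Koch, Lange and Tan \cite{bklt} apply it to monotone functions of certificate complexity $C$, obtaining $\Omega(1/C^2)$ at the critical sampling rate. For MaxCon, both $D$ and $C$ are at least the number of outliers, and they can be of order $N$ even for line fitting.

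On realisability, Tancer \cite{tancer} showed that finite projective planes cannot all be represented by convex sets in one fixed dimension. His argument uses Pach's selection constant, which decays at least exponentially with the dimension \cite{karasev}, so it cannot give more than a logarithmic bound. We obtain a polynomial one.

\section{Outline}

Section \ref{sec:theory} contains the theory. Section \ref{sec:bases} isolates the property that matters: bases partition the Boolean Cube into sub-cubes, each of which forces only a few points to be present. Section \ref{sec:total} deduces the bound on total influence. Section \ref{sec:largest} proves the main results, on the largest influence, first for LP-type problems and then for regression. Section \ref{sec:realise} treats realisation.

Section \ref{sec:search} returns to the search algorithm of \cite{suter}. It gives a rule for choosing the sampling rate and a worst-case guarantee for the search with estimated influences. We report no experiments.

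\section{LP-Type Problems and Monotone Boolean Functions of Bounded Dimension}
\label{sec:theory}

We identify $S\subseteq[N]$ with its bit-string $x\in\{0,1\}^N$. A random subset contains each point independently with probability $q\in(0,1)$. We call its members \emph{present}. For $f:\{0,1\}^N\to\{0,1\}$, put
\[
\Inf_i=\Pr\big[f(S\cup\{i\})\ne f(S\setminus\{i\})\big],\qquad
I(f)=q(1-q)\sum_i\Inf_i,\qquad
\Var f=\Pr[f=0]\Pr[f=1].
\]
Logarithms are natural unless a base is shown.

\subsection{Bases Partition the Boolean Cube}
\label{sec:bases}

\begin{definition}
A \emph{fitting problem with $p$ parameters} consists of a non-empty convex set $\Theta\subseteq\R^p$ and quasiconvex residuals $r_1,\dots,r_N:\Theta\to[0,\infty)$. A set $S$ is \emph{feasible} at tolerance $\epsilon>0$ if some $\theta\in\Theta$ has $r_i(\theta)\le\epsilon$ for all $i\in S$. We write $f_\epsilon(S)=0$ in that case and $f_\epsilon(S)=1$ otherwise. \emph{Linear regression} is the case $\Theta=\R^p$, $r_i(\theta)=|\ip{a_i}{\theta}-b_i|$.
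\end{definition}

By Helly's theorem, every infeasible set contains an infeasible subset of size at most $p+1$. The next example shows why we need more than this.

\begin{example}\label{ex:blocks}
Let $q\le1/2$, and take $m=\lfloor q^{-(p+1)}\rfloor$ disjoint blocks of $p+1$ points. Declare a set infeasible if it contains a block. Then $\Pr[f=0]=(1-q^{p+1})^m$ is bounded away from $0$ and $1$. Every influence equals $q^p(1-q^{p+1})^{m-1}\le q^p$, and $I(f)=\Theta(p)$.
\end{example}

\begin{definition}\label{def:dim}
A \emph{cell} is a sub-cube $\{S: B\subseteq S,\ S\cap V=\emptyset\}$, where $B\cap V=\emptyset$. We call $B$ its \emph{basis} and $V$ its set of \emph{violators}. Let $d\ge1$. A Monotone Boolean Function is \emph{LP-type of dimension $d$} if the cube can be partitioned into cells with $|B|\le d$, on each of which the function is constant.
\end{definition}

Thresholding a non-degenerate LP-type problem of combinatorial dimension $d$ gives such a function, because the sets with a given basis form a cell \cite{gw}. For fitting problems no non-degeneracy assumption is needed. The following lemma is a variant of Wegner's collapsing argument \cite{wegner} which also covers the infeasible sets.

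\begin{lemma}\label{lem:partition}
For every fitting problem with $p$ parameters, $f_\epsilon$ is LP-type of dimension $p+1$.
\end{lemma}

\begin{proof}
Let $C_i=\{\theta:r_i(\theta)\le\epsilon\}$. Pick a point in each non-empty intersection of these sets, and replace $C_i$ by the convex hull of the picked points that it contains. This does not change $f_\epsilon$. Each $C_i$ is now a polytope, possibly empty. Describe it by finitely many inequalities $\ip{c_j}{\theta}\le e_j$, which we say are \emph{owned} by $i$.

Let $Q(S)\subseteq\R^{p+1}$ be the non-empty polyhedron of pairs $(\theta,y)$ with $\ip{c_j}{\theta}-y\le e_j$ for all $j$ owned by members of $S$. There are $R,y_0>0$ with the following properties. If $S$ is feasible, then $Q(S)$ contains a point $(\theta,0)$ with $\|\theta\|\le R$. If $S$ is infeasible, then $y\ge y_0$ throughout $Q(S)$.

Let $z(S)$ be the unique minimiser of $\|\theta\|^2+(R^2+2)y^2/y_0^2$ on $Q(S)$. Then $S$ is infeasible exactly when the minimum exceeds $R^2+1$. Changing each $e_j$ by at most $\zeta$ leaves $Q(S)$ between its translates by $\pm\zeta$ in the $y$ direction. So this criterion survives a small perturbation of the $e_j$.

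Almost every perturbation has two further properties.
\begin{enumerate}
\item No $p+2$ of the bounding hyperplanes have a common point.
\item For every $S$, the point $z(S)$ lies on no hyperplane owned by a point outside $S$. Indeed, $z(S)$ does not depend on the corresponding $e_j$.
\end{enumerate}
Fix such a perturbation and a value $z=z(S)$. Let $B$ be the set of owners of inequalities tight at $z$, and $V$ the set of owners of inequalities violated at $z$. By the first property, $|B|\le p+1$. If $z(T)=z$, then $T\cap V=\emptyset$, and $B\subseteq T$ by the second property. Conversely, suppose that $B\subseteq T$ and $T\cap V=\emptyset$. Then $z\in Q(T)$, and every inequality tight at $z$ is imposed in $Q(T)$. By convexity $z(T)=z$. Thus the fibres of $z$ are cells, and $f_\epsilon$ is constant on each.
\end{proof}

From now on, $B$ and $V$ denote the basis and violators of the cell containing the random set $S$.

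\subsection{Total Influence is Small}
\label{sec:total}

For non-constant $f$ of dimension $d$, put
\[
\alpha=\min\{\Pr[f=0],\Pr[f=1]\},\qquad L=\log(1/\alpha),\qquad \beta=\sqrt{2dL}+L .
\]
It is convenient to measure the sampling rate by $t=-\log(1-q)$. Note that $t\ge q$.

For uniform sampling, the order $\sqrt d$ below also follows from the inequality of O'Donnell and Servedio \cite{os} and the sampling lemma of G\"artner and Welzl \cite{gw}. We give a direct argument that covers every $q$ and $\alpha$.

\begin{theorem}\label{thm:total}
If $f$ is non-constant and LP-type of dimension $d$, then
\[
I(f)\ \le\ t\,\frac{\mathrm d}{\mathrm dt}\Pr[f=1]\ \le\ \alpha\beta\ \le\ \sqrt d .
\]
\end{theorem}

\begin{proof}
By the Margulis--Russo formula \cite{odonnell}, the second quantity is $t(1-q)\sum_i\Inf_i$. This gives the first inequality.

Let $\phi(t)=\log(1-e^{-t})$. A cell has probability $\exp(|B|\phi(t)-t|V|)$. Put $Y=t\phi'(t)|B|-t|V|$. For any union of cells $A$ we then have $t\frac{\mathrm d}{\mathrm dt}\Pr[A]=\E[Y\mathbf 1_A]$.

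Let $s>-1$. The probabilities of the cells at rate $(1+s)t$ sum to one, so
\begin{equation}\label{eq:identity}
\E\exp\Big(|B|\big(\phi((1+s)t)-\phi(t)\big)-st|V|\Big)=1 .
\end{equation}
Since $\phi''(t)=-1/(4\sinh^2(t/2))\ge-1/t^2$, the function $\phi(t)-\log t$ is convex. Hence
\[
\phi((1+s)t)-\phi(t)\ \ge\ st\phi'(t)-\big(s-\log(1+s)\big).
\]
As $|B|\le d$, equation \eqref{eq:identity} gives $\log\E e^{sY}\le d\,(s-\log(1+s))$.

Let $A$ be the less likely of the events $f=0$ and $f=1$. By Jensen's inequality,
\[
s\,\E[Y\mid A]\ \le\ \log\E[e^{sY}\mid A]\ \le\ L+d\,\big(s-\log(1+s)\big).
\]
For $s=\pm u$ with $0<u<1$, we have $s-\log(1+s)\le u^2/(2(1-u))$. Therefore
\[
\big|\E[Y\mid A]\big|\le \frac Lu+\frac{du}{2(1-u)} .
\]
The choice $u/(1-u)=\sqrt{2L/d}$ makes the right side equal to $\beta$. This proves the second inequality. The third holds because $\alpha\sqrt{2L}\le0.6$ and $\alpha L\le0.4$ for $\alpha\le1/2$.
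\end{proof}

\begin{example}\label{ex:nostructure}
Take generic regression data and a very small tolerance. A set is then infeasible exactly when it has more than $p$ points. For $q=p/(N-1)\le1/2$,
\[
I(f)=q(1-q)N\,\Pr[\mathrm{Bin}(N-1,q)=p]=\Theta(\sqrt p).
\]
So, up to a constant, the sharpest transition from feasible to infeasible occurs for data with no structure.
\end{example}

\subsection{Some Data Point Has Large Influence}
\label{sec:largest}

\subsubsection{The General LP-Type Case}

A partition into cells need not come from a decision tree, so the inequality of \cite{osss} does not apply to it. The Fourier argument of Schramm and Steif \cite{ss} does apply (see \cite{lpy} for this distinction). We use a weighted form of that argument, and Theorem \ref{thm:total} lets us discard the high frequencies. The result also says where to look for an influential point: in the basis of a random sample.

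\begin{theorem}\label{thm:general}
If $f$ is non-constant and LP-type of dimension $d$, then
\[
(1-q)\,\E\sum_{i\in B}\Inf_i\ \ge\ \frac{(\Var f)^2}{8I(f)}\ \ge\ \frac{\Var f}{16\beta}.
\]
In particular,
\[
(1-q)\max_i\Inf_i\ \ge\ \frac{\Var f}{16\,d\,(\sqrt{2dL}+L)} .
\]
\end{theorem}

\begin{proof}
We use the orthonormal basis $\chi_T=\prod_{i\in T}\big((x_i-q)/\sqrt{q(1-q)}\big)$. Recall that
\[
\sum_{T\ni i}\hat f(T)^2=q(1-q)\Inf_i,\qquad \sum_T|T|\hat f(T)^2=I(f).
\]
Put $\delta_i=\Pr[i\in B\cup V]$ and $\delta(T)=\sum_{i\in T}\delta_i$. The event $i\notin B\cup V$ is a union of cells in which $x_i$ is free, so it is independent of $x_i$. Hence $\Pr[i\in B]=q\delta_i$, and
\begin{equation}\label{eq:weighted}
\sum_T\delta(T)\hat f(T)^2=(1-q)\,\E\sum_{i\in B}\Inf_i .
\end{equation}
If $T\neq\emptyset$ and $\delta(T)=0$, then $f$ does not depend on the coordinates in $T$, so $\hat f(T)=0$. We omit such sets below.

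Fix $m\ge1$, and define
\[
A_m=\sum_{|T|=m}\frac{\hat f(T)^2}{\delta(T)},\qquad g=\sum_{|T|=m}\frac{\hat f(T)}{\delta(T)}\,\chi_T .
\]
Let $\mathcal C$ be the cell containing $S$. Given $\mathcal C$, the free coordinates keep their product distribution. If $|T|=m$ and all coordinates in $T$ are free, then the restriction of $g$ to $\mathcal C$ still has coefficient $\hat g(T)$ at $\chi_T$. Parseval's identity on the cell gives
\[
\E[g^2\mid\mathcal C]\ \ge\ \E[g\mid\mathcal C]^2+\sum_{T\cap(B\cup V)=\emptyset}\hat g(T)^2 .
\]
Taking expectations,
\[
\E\big[\E[g\mid\mathcal C]^2\big]\ \le\ \sum_T\hat g(T)^2\Pr[T\cap(B\cup V)\ne\emptyset]\ \le\ \sum_T\hat g(T)^2\delta(T)=A_m .
\]
Since $f$ is constant on cells,
\[
A_m=\E[(f-\E f)g]=\E\big[(f-\E f)\,\E[g\mid\mathcal C]\big]\le\sqrt{A_m\Var f}.
\]
Thus $A_m\le\Var f$ for every $m\ge1$.

Let $m_0=2I(f)/\Var f$. The sets with $|T|>m_0$ carry Fourier weight at most $I(f)/m_0=\frac12\Var f$. By Cauchy--Schwarz,
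\[
\Big(\frac{\Var f}{2}\Big)^2\le\Big(\sum_{1\le|T|\le m_0}\hat f(T)^2\Big)^2
\le\Big(\sum_{1\le m\le m_0}A_m\Big)\sum_T\delta(T)\hat f(T)^2
\le2I(f)\sum_T\delta(T)\hat f(T)^2 .
\]
With \eqref{eq:weighted}, this is the first inequality. The second follows from $I(f)\le\alpha\beta$ and $\Var f\ge\alpha/2$. The last statement uses $|B|\le d$.
\end{proof}

\subsubsection{The Linear Regression Case}

We now use the residuals themselves to reduce the exponent from $3/2$ to $1$. Let
\[
w(S)=\min_{\theta\in\Theta}\max_{i\in S}r_i(\theta),\qquad w(\emptyset)=0 .
\]
In both settings of the next theorem the minimum is attained, so $f_\epsilon$ is the indicator of $w>\epsilon$.

\begin{theorem}\label{thm:main}
Consider any linear regression problem with $p$ parameters, and put $\kappa=4p$. For all $q\in(0,1)$, $\epsilon>0$ and $\gamma\in(0,1]$, the influences of $f_\epsilon$ satisfy
\[
(1-q)\max_i\Inf_i\ \ge\ \frac{\Pr[w\le\epsilon]\;\Pr[w>(1+\gamma)\epsilon]}{5p\log(\kappa/\gamma)} .
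\]
The same holds for quasiconvex $\lambda$-Lipschitz residuals on a convex body $\Theta$ of diameter $R$, with $\kappa=\max\{4,\lambda R/\epsilon\}$.
\end{theorem}

For regression, the bound involves neither $N$ nor the conditioning of the data. The second setting includes enclosing balls.

The proof builds a decision tree which probes the bits of $S$. We charge the tree only for the \emph{present} points that it finds, and we allow it to answer either way when $\epsilon<w\le(1+\gamma)\epsilon$. Its ingredients are the barycentric spanners of Awerbuch and Kleinberg \cite{ak} and the classical centre of gravity method. Cutting planes are also used as a query algorithm in \cite{blikstad}.

\begin{lemma}\label{lem:tree}
In either setting of Theorem \ref{thm:main}, there is a decision tree which finds at most $5p\log(\kappa/\gamma)$ present points on every input, and whose output $g$ satisfies $f_{(1+\gamma)\epsilon}\le g\le f_\epsilon$.
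\end{lemma}

\begin{proof}
To \emph{scan} a list of points means to probe them in order, reusing earlier answers, until one is present. A scan finds at most one new present point. We treat regression first.

\emph{Stage 1: a spanning set.} Start with $J=\emptyset$. List the points whose row $a_i$ lies outside the span of $\{a_j:j\in J\}$, in decreasing order of distance from that span. Scan the list and add the point found to $J$. Repeat until a scan finds nothing.

At the end, let $n=|J|\le p$, let $U$ be the span, and let $h_1,\dots,h_n$ be the successive distances. Every present row lies in $U$. By the greedy choice, its $j$-th coordinate in the Gram--Schmidt basis has absolute value at most $h_j$. By Hadamard's inequality, any $n$ present rows have determinant at most $n^{n/2}h_1\cdots h_n$ in absolute value. The rows of $J$ have determinant $h_1\cdots h_n$.

If $n=0$, all present residuals are constant, and one more scan computes $f_\epsilon$. Assume from now on that $n\ge1$.

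\emph{Stage 2: bounded coefficients.} Express every row in $U$ in the basis $\{a_j:j\in J\}$. Scan the points which have a coefficient of absolute value greater than $2$. If one is present, exchange it for the corresponding member of $J$, and repeat. Each exchange more than doubles the absolute determinant, so there are at most $\frac n2\log_2n$ exchanges. Afterwards, every present row has all its coefficients in $[-2,2]$.

Use the coordinates $u=(\ip{a_j}{\theta}-b_j)_{j\in J}$, which range over all of $\R^n$. The residual of any point with $a_i\in U$ is a function of $u$. Let $K=[-\epsilon,\epsilon]^n$. If $S$ is feasible, then some $u^*\in K$ has all present residuals at most $\epsilon$, because $J\subseteq S$. The bound on the coefficients then gives
\begin{equation}\label{eq:homothet}
r_i\big(u^*+\tfrac\gamma\kappa(u-u^*)\big)\ \le\ \epsilon+\tfrac\gamma\kappa\cdot2n\cdot2\epsilon\ \le\ (1+\gamma)\epsilon
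\qquad(i\in S,\ u\in K).
\end{equation}

\emph{Stage 3: cutting.} Start with the body $K$. At the centroid of the current body, scan the points with $a_i\in U$ whose residual exceeds $(1+\gamma)\epsilon$. If none is present, output $0$. If $i$ is found, intersect the body with $\{r_i\le(1+\gamma)\epsilon\}$ and repeat. Output $1$ as soon as the volume falls below $(\gamma/\kappa)^n\operatorname{vol}K$.

Output $0$ implies $w(S)\le(1+\gamma)\epsilon$. If $w(S)\le\epsilon$, then by \eqref{eq:homothet} the body always contains a copy of $K$ scaled by $\gamma/\kappa$, so the output is not $1$. Hence $f_{(1+\gamma)\epsilon}\le g\le f_\epsilon$.

Gr\"unbaum's theorem \cite{grunbaum} states that a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Each cut keeps a closed convex set that misses the centroid, so it multiplies the volume by at most $1-1/e$. There are therefore at most $2.2\,p\log(\kappa/\gamma)+1$ cuts. Since $\kappa/\gamma\ge4p$, the number of present points found is at most
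\[
p+\tfrac p2\log_2p+2.2\,p\log(\kappa/\gamma)+1\ \le\ 5p\log(\kappa/\gamma).
\]

For Lipschitz residuals, run Stage 3 alone, with $K=\Theta$, $n=p$ and all points eligible. The conclusion of \eqref{eq:homothet} holds because $\gamma\lambda R/\kappa\le\gamma\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the two-function inequality of \cite[Section 3.3, inequality (6)]{osss}. In our normalisation it reads as follows. If $f$ and $g$ take values in $\{0,1\}$, and $g$ is computed by a decision tree that probes $x_i$ with probability $\delta_i$, then
\[
\operatorname{Cov}(g,f)\le q(1-q)\sum_i\delta_i\Inf_i(f).
\]
Apply this to $f_\epsilon$ and the tree of Lemma \ref{lem:tree}. The decision to probe $x_i$ is independent of $x_i$. So $q\sum_i\delta_i$ is the expected number of present points found, and
\[
\operatorname{Cov}(g,f_\epsilon)\le5p\log(\kappa/\gamma)\,(1-q)\max_i\Inf_i .
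\]
On the other hand, $g\le f_\epsilon$ gives $\operatorname{Cov}(g,f_\epsilon)=\E g\cdot\Pr[w\le\epsilon]$, and $\E g\ge\Pr[w>(1+\gamma)\epsilon]$.
\end{proof}

The gap $\gamma$ enters only through its logarithm. We can therefore make it so small that the numerator is comparable to the variance at nearly every tolerance. We measure a set of tolerances by the Lebesgue measure of the corresponding values of $\log\epsilon$.

\begin{corollary}\label{cor:generic}
Fix a linear regression problem with $N\ge2$, let $\eta\in(0,1)$, and put $\Lambda=1+(p+1)\log_2N$. For every tolerance outside a set of measure at most $\eta$, and simultaneously for all $q\in[1/N,1)$,
\[
(1-q)\max_i\Inf_i\ \ge\ \frac{\Var f_\epsilon}{20\,p\log(4p\Lambda^2/\eta)} .
\]
For a single $q\in(0,1)$, and for the tolerances with $\Var f_\epsilon\ge v$, the same holds with $\Lambda^2$ replaced by $1+\log_2(1/v)$.
\end{corollary}

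\begin{proof}
Write $\pi(\epsilon,q)=\Pr[w>\epsilon]$. It is non-increasing in $\epsilon$ and non-decreasing in $q$. Every infeasible set has an infeasible subset of size at most $p+1$, which has two consequences. First, $\pi(\epsilon,q)$ is either $0$ or at least $q^{p+1}$. Second, by thinning the sample,
\[
\pi(\epsilon,q')\ge(q'/q)^{p+1}\pi(\epsilon,q)\qquad(q'\le q).
\]

Consider the rates $q_j=2^{j/(p+1)}/N<1$ with $j\ge0$. There are at most $\Lambda$ of them. Put $\gamma=\eta/\Lambda^2$, and call $\epsilon$ \emph{bad for $q_j$} if $\pi((1+\gamma)\epsilon,q_j)<\frac12\pi(\epsilon,q_j)$. The non-zero values of $\pi(\cdot,q_j)$ lie in $[N^{-(p+1)},1]$. So a geometric progression of tolerances with ratio $1+\gamma$ contains at most $\Lambda$ terms that are bad for $q_j$. Integrating over the starting point, these tolerances have measure at most $\Lambda\log(1+\gamma)\le\Lambda\gamma$. Their union over $j$ has measure at most $\eta$.

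Take any other $\epsilon$ and any $q\ge1/N$, and let $q_j$ be the largest grid rate not exceeding $q$. Then
\[
\pi((1+\gamma)\epsilon,q)\ge\pi((1+\gamma)\epsilon,q_j)\ge\tfrac12\pi(\epsilon,q_j)\ge\tfrac14\pi(\epsilon,q),
\]
and Theorem \ref{thm:main} applies.

For the last statement, use $q$ itself in place of the grid. Since $\pi\ge\Var f_\epsilon$, a progression contains at most $1+\log_2(1/v)$ bad terms with variance at least $v$.
\end{proof}

\begin{example}\label{ex:simplex}
The order $1/p$ cannot be improved. Take $p+1$ types of data point, with residuals
\[
|\theta_1|,\ \dots,\ |\theta_p|,\qquad |\theta_1+\dots+\theta_p-1| .
\]
For every $\epsilon<1/(p+1)$, a set is infeasible exactly when it contains all the types. Repeat each type $m$ times, and choose $q$ so that $(1-q)^m=1/(p+1)$. Then $\Pr[f_\epsilon=1]=(1-\frac1{p+1})^{p+1}$ lies between $1/4$ and $1/e$, while
\[
(1-q)\Inf_i=\frac1{p+1}\Big(1-\frac1{p+1}\Big)^p\le\frac1{p+1}\qquad\text{for all } i .
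\]
This holds on a whole interval of tolerances. Taking $m$ large makes $q$ arbitrarily small.
\end{example}

\subsection{Which Abstract Problems Have a Realisation}
\label{sec:realise}

\subsubsection{Realisation up to Small Error}

Decision trees are more than a tool here. Under uniform sampling they describe the whole class, up to a polynomial change of parameters.

\begin{definition}
A \emph{$(D,\eta)$-tree} for $f$ is a decision tree of depth at most $D$ which either outputs $f(S)$ or gives up, and which gives up on at most an $\eta$ fraction of the cube.
\end{definition}

\begin{theorem}\label{thm:trees}
Let $q=1/2$ and $\eta\in(0,1)$.
\begin{enumerate}
\item Every LP-type function of dimension $d$ has a $(D,\eta)$-tree with $D=O\big((d+\log(1/\eta))^2\big)$.
\item Suppose that a monotone $f$ has a $(D,\eta)$-tree, where $D\ge1$. Then there is a linear regression problem with $O(D^5)$ parameters, on the points of $f$ and some auxiliary points, whose infeasibility function differs from $f$ with probability at most $2\eta$.
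\end{enumerate}
\end{theorem}

\begin{proof}
(1) The probabilities of the cells at rate $1/4$ sum to one, so $\E[(1/2)^{|B|}(3/2)^{|V|}]=1$. By Markov's inequality, $\Pr[|V|>v]\le2^d(2/3)^v$. This is at most $\eta$ for an integer $v=O(d+\log(1/\eta))$. Call a cell \emph{short} if $|V|\le v$.

We now use the standard conversion of certificates into a tree. In each round, choose a short cell consistent with the answers so far, and probe all its fixed coordinates. Stop when a short cell is confirmed, and give up when none is consistent. Two distinct cells fix some coordinate to opposite values. If both are consistent, that coordinate has not been probed. So each round probes a new fixed coordinate of every consistent short cell. There are at most $d+v$ rounds, with at most $d+v$ probes in each. The tree gives up only when $S$ lies in no short cell.

(2) For a leaf with output $1$, let $P$ be the set of points found present on its path. For a leaf with output $0$, let $O$ be the set of points found absent. Then $f(P)=1$ and $f([N]\setminus O)=0$. By monotonicity, $1\le|P\cap O|\le D$ for every such pair.

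The tree mentions fewer than $2^D$ points. Give them unit vectors $u_i\in\R^p$ with $|\ip{u_i}{u_j}|\le1/(4D^2)$ for $i\ne j$. By Hoeffding's inequality, random sign vectors achieve this with $p=O(D^5)$. Give every other point the vector $u_i=0$. Point $i$ imposes the constraint
\[
|\ip{u_i}{\theta}|\le\frac1{4D}.
\]
For each leaf with output $1$, add an auxiliary point which imposes
\[
\frac12\le\sum_{i\in P}\ip{u_i}{\theta}\le D+1 .
\]
After scaling, every constraint has the form $|\ip{a}{\theta}-b|\le\epsilon$. Repeat the auxiliary points so often that each has a present copy, except with total probability at most $\eta$. Assume that this happens.

If $S$ reaches a leaf with output $1$, its constraints force $\sum_{i\in P}\ip{u_i}{\theta}\le1/4$, so the sample is infeasible. If $S$ reaches a leaf with output $0$, take $\theta=\sum_{j\in O}u_j$. This satisfies the constraint of every $i\notin O$. It also satisfies every auxiliary constraint, because the sum there is within $1/4$ of $|P\cap O|$. So the sample is feasible.
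\end{proof}

\subsubsection{Exact Realisation and the Ideal K-Structure Case}

In the ideal $K$-structure case of \cite{suter}, with $p=2$, the feasible sets are the sets of at most two points and the subsets of $K$ structures. Any two structures share at most two points.

A projective plane of order $n\ge2$ gives an example. It has $N=n^2+n+1$ points and $N$ lines, and we call a set feasible if it is collinear. This function is LP-type of dimension $3$: scan for the first two present points, and then for a present point off their line. So it has the same combinatorial dimension as line fitting.

The proof below follows Tancer's plan \cite{tancer} of finding one model that fits too many points. We replace the selection lemma by Forster's normalisation \cite{forster}, which is known to give a bound of the same order for sign rank (see \cite{amy}).

\begin{theorem}\label{thm:plane}
If the collinear sets of a projective plane of order $n$ are the feasible sets of a fitting problem with $p$ parameters, then $p+1\ge\frac12\sqrt n$.
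\end{theorem}

\begin{proof}
Put $D=p+1$. We may assume $D\le N$. As in Lemma \ref{lem:partition}, replace the sets $C_i=\{r_i\le\epsilon\}$ by polytopes. Then replace these by small open neighbourhoods, which creates no new intersections. For each line $\ell$, choose $\theta_\ell\in\bigcap_{i\in\ell}C_i$. As the intersections are open, we can arrange that any $D$ of the vectors $(\theta_\ell,1)\in\R^D$ are linearly independent.

For such a family, Forster's theorem \cite{forster} provides an invertible matrix $A$ for which the unit vectors $u_\ell=A(\theta_\ell,1)/\|A(\theta_\ell,1)\|$ satisfy
\[
\frac1N\sum_\ell u_\ell u_\ell^\top=\frac1D\,\mathrm{Id}.
\]
Let $c=\frac1N\sum_\ell u_\ell$. Then $A^{-1}c$ is a positive multiple of $(\theta^\circ,1)$ for some $\theta^\circ$. If $c$ lies in the cone generated by $\{u_\ell:\ell\ni i\}$, then $\theta^\circ$ is a convex combination of the corresponding $\theta_\ell$, so $\theta^\circ\in C_i$. The points $i$ with $\theta^\circ\in C_i$ are collinear. Hence $c$ lies outside this cone for at least $N-(n+1)=n^2$ points $i$.

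For any point $i$, let $m_i$ and $\Sigma_i$ be the averages of $u_\ell$ and $u_\ell u_\ell^\top$ over the $n+1$ lines through $i$. Suppose that $c$ lies outside the cone of $i$. Choose a unit vector $v$ with $\ip vc<0$ and $\ip v{u_\ell}\ge0$ for all $\ell\ni i$. These inner products lie in $[0,1]$, so each is at least its own square. Therefore
\[
\|m_i-c\|\ \ge\ \ip v{m_i}\ \ge\ v^\top\Sigma_iv\ \ge\ \frac1D-\Big\|\Sigma_i-\frac1D\mathrm{Id}\Big\|_F .
\]
It follows that
\begin{equation}\label{eq:far}
\sum_i\Big(\|m_i-c\|^2+\Big\|\Sigma_i-\frac1D\mathrm{Id}\Big\|_F^2\Big)\ \ge\ \frac{n^2}{2D^2}.
\end{equation}

Now put $\psi_\ell=(u_\ell-c,\ u_\ell u_\ell^\top-\frac1D\mathrm{Id})$. These vectors sum to zero, and $\sum_\ell\|\psi_\ell\|^2\le2N$. Each line has $n+1$ points and any two lines share exactly one, so
\[
\sum_i\Big\|\sum_{\ell\ni i}\psi_\ell\Big\|^2=n\sum_\ell\|\psi_\ell\|^2+\Big\|\sum_\ell\psi_\ell\Big\|^2\le2nN .
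\]
Thus the left side of \eqref{eq:far} is at most $2nN/(n+1)^2\le2n$. Hence $4D^2\ge n$.
\end{proof}

Dimension $2n+1$ suffices \cite{tancer}. So the least number of parameters has order between $N^{1/4}$ and $N^{1/2}$.

\section{Consequences for the MaxCon Search}
\label{sec:search}

\subsection{The Algorithm}

The first algorithm of \cite{suter} repeatedly deletes the point of largest estimated influence, at a sampling rate chosen heuristically. Theorem \ref{thm:general} suggests a rule for the rate: keep the probability of feasibility away from $0$ and $1$. Theorem \ref{thm:total} says how fast the rate can then be raised. Tracking the critical rate while fixing influential variables is also the scheme of \cite{bklt}.

Start with $W=[N]$ and $t=1/(10N)$. While $W$ is infeasible, repeat the following step.
\begin{enumerate}
\item Draw $m$ fresh subsets of $W$ at rate $q=1-e^{-t}$.
\item If at least three quarters of them are feasible, multiply $t$ by $\exp(1/(5\sqrt d))$.
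\item Otherwise, estimate every influence by flipping each bit of each sample, and delete from $W$ a point with the largest estimate.
\end{enumerate}

\subsection{A Guarantee for Arbitrary Data}

\begin{theorem}\label{thm:search}
Let $f$ be LP-type of dimension $d\le N$, with a largest feasible set of size $N-k$, and let $\eta\in(0,1/2]$. A sample size $m=O(d^3\log(N/\eta))$ suffices for the following to hold with probability at least $1-\eta$. The algorithm stops within $O(N+\sqrt d\log N)$ steps and deletes $O(d^2k)$ points.
\end{theorem}

\begin{proof}
The restriction of $f$ to subsets of $W$ is again LP-type of dimension $d$. Let $\mu$ be the current probability of feasibility, and put $\tau=d^{-3/2}/350$. By Hoeffding's inequality, we may assume that throughout the stated number of steps $\mu$ is estimated within $1/20$ and every influence within $\tau/3$.

Initially $\mu\ge e^{-1/10}$. Deletions do not decrease $\mu$. The rate is raised only when $\mu\ge0.7$, and by Theorem \ref{thm:total} this lowers $\mu$ by at most $0.2$. So $\mu\ge1/2$ throughout.

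While $W$ is infeasible, so is its basis. Hence $\mu\le1-q^d\le de^{-t}$, and $t\le\log(2d)$. This bounds the number of raises, and there are at most $N$ deletions.

A deletion occurs only when $\mu\le0.8$. Theorem \ref{thm:general} then gives $(1-q)\max_i\Inf_i\ge\tau$. So the deleted point $i$ has at least a third of the largest influence. Deleting it increases $\mu$ by
\[
q\Inf_i\ \ge\ \frac{q}{1-q}\cdot\frac\tau3\ \ge\ \frac{t\tau}3 .
\]
There are thus at most $3/(2t\tau)$ deletions at any one value of $t$.

A sample that avoids the $k$ outliers is feasible, so $\mu\ge e^{-tk}$. Deletions therefore require $t\ge1/(5k)$. The values of $t$ form a geometric progression, and the sum of $1/t$ over those with $t\ge1/(5k)$ is at most $30k\sqrt d$. The total number of deletions is at most $45k\sqrt d/\tau=O(d^2k)$.
\end{proof}

The number of feasibility tests is polynomial in both $N$ and $d$, and the ratio is independent of $N$. The theorem justifies the influence rule, but it does not give the best known approximation: discarding whole infeasible bases deletes at most $dk$ points.

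\section{Conclusion}

The functions that come from fitting problems do obey stronger theorems than general Monotone Boolean Functions. The cause is the partition of the cube by bases, which says much more than the size of the minimal infeasible sets. In summary:
\begin{enumerate}
\item The normalised total influence is $O(\sqrt p)$, which is optimal.
\item When the variance is bounded below, some point has influence $\Omega(p^{-3/2})$. For regression at most tolerances, the bound is $1/p$ up to a logarithm, and $1/p$ is best possible.
\item Under uniform sampling, approximate realisability is polynomially equivalent to having a shallow decision tree. Exact realisation of an ideal function of dimension $3$ can require $\Omega(N^{1/4})$ parameters.
\end{enumerate}

We have not determined whether the logarithm in Theorem \ref{thm:main} is needed. For general LP-type functions, and for regression at the exceptional tolerances, the correct exponent lies between $1$ and $3/2$ and remains open here.

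\end{document}
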